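# Optimal Convergence Exponents of LMO-based Methods with Inexact LMO in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon-type methods use their norm only through a linear minimization oracle (LMO), which is solved approximately. Qian and Richtárik (2026) measure its error $\delta$ through the objective value and obtain an $\mathcal O(\ln K/K)$ rate for smooth star-convex problems. We ask for the best possible rate. We consider exact gradients, smooth convex or star-convex objectives, and all methods that send linear combinations of gradients to the LMO and move in the span of its answers.

For every family of norms of unbounded dimension and all but countably many $\delta\in(0,1)$, we show that the best dimension-free error after $N$ LMO calls is $N^{-1-2a+o(1)}$. Here $a$ is the Gurarii–James exponent of the dual norms at basis constant $(1+\delta)/(1-\delta)$. A single method, which does not know the norm, attains this exponent, although with very large constants.

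It follows that polynomial acceleration is possible for every $\delta<1$ if the family is superreflexive, and for no $\delta\in(0,1)$ otherwise. For $\ell_p$ norms with $p\ge2$, and for Schatten-$p$ norms with $p$ a power of two, the optimal exponent is $1+\frac{1-\delta}{(1+\delta)p}(1+\mathcal O(1/p))$ whenever $\delta\ge 1/(2p)$. For $\ell_p$ with $p>2$ we compute it exactly once $\delta$ exceeds a threshold that vanishes as $p\to\infty$.

## 1 Introduction

We study the problem
$$\min_{X\in\mathcal S} f(X),$$
where $\mathcal S$ is a finite-dimensional real space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$. The function $f$ is $L$-smooth, that is, $\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$. It has a minimizer $X^*$ with $\|X^*\|\le R$, and it is either convex or star-convex about $X^*$. In both cases
$$f(X)-f(X^*)\le\langle\nabla f(X),X-X^*\rangle. \tag{1}$$
All methods start at $X^0=0$.

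Muon (Jordan et al., 2024) and its extensions to other norms (Pethick et al., 2025) step along a minimizer of $\langle M,D\rangle$ over $\|D\|\le1$, where $M$ is a momentum. Shulgin et al. (2025) analyzed approximate minimizers that are close to the exact one. Qian and Richtárik (2026) observed that this closeness fails for nearly singular momenta, and replaced it by the following condition.

**Assumption 1.1 ($\delta$-LMO).** For some $\delta\in(0,1)$, the oracle answers every input $M$ with a $\hat D$ such that
$$\|\hat D\|\le1+\delta,\qquad \langle M,\hat D\rangle\le-(1-\delta)\|M\|_\star .$$

This is their Assumption 2.1 with threshold $\epsilon_1=0$. Throughout, we write
$$\gamma:=\frac{1-\delta}{1+\delta},\qquad D(M):=-\frac{\hat D}{1+\delta},$$
so that $\|D(M)\|\le1$ and $\langle M,D(M)\rangle\ge\gamma\|M\|_\star$.

### 1.1 Three gaps in the existing theory

(1) With weight decay, Kovalev (2025) for the exact LMO and Qian and Richtárik (2026, Corollary 5.3) for the inexact one obtain the rate $1/K$, up to a logarithm. The exponent is the same for every norm and every $\delta$.

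(2) Faster rates are known when the geometry is available exactly. A mirror map designed for the norm gives $K^{-1-2/p}$ in $\ell_p$ and Schatten-$p$ geometry for $p\ge2$ (Nemirovski and Nesterov, 1985; d'Aspremont et al., 2018; Pethick, 2026). Existing analyses with constant errors are less encouraging. The Euclidean bounds of Vasin et al. (2025) fall back to the rate of gradient descent at a constant relative gradient error. Knyazev and Lashuk (2007) show that variable preconditioning can reduce conjugate gradients to steepest descent.

(3) The lower bounds of Guzmán and Nemirovski (2015) count gradients and do not involve $\delta$. Neither does the characterization of online mirror descent by martingale type (Srebro et al., 2011), which is the closest general result that we know.

This leaves the following question.

*For a given geometry and a given $\delta$, what is the best rate that can be reached through an inexact LMO?*

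### 1.2 Contributions

1. We express the optimal exponent through a geometric invariant of the dual norm. The upper and lower bounds match for every family of norms of unbounded dimension and all but countably many $\delta$ (Theorem 4.2). One algorithm gives the upper bound for all families.

2. We prove a dichotomy (Corollary 4.3). In a superreflexive family, the $1/N$ rate can be beaten polynomially however close $\delta$ is to $1$. In any other family, it cannot be beaten polynomially for any $\delta>0$.

3. We bound the exponent for $\ell_p$ and Schatten-$p$ norms, and compute it exactly for $\ell_p$, in the ranges stated in Theorem 5.1.

These are results on oracle complexity, for one layer and exact gradients. The constants of the algorithm are too large for practical use. For the spectral norm, the dichotomy confirms that the exponent of Qian and Richtárik cannot be improved in a dimension-free way.

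## 2 From the inexact LMO to basic sequences

**Definition 2.1.** A method is *LMO-based* if both of the following hold.

- Every LMO input is a linear combination of gradients already evaluated.
- Every point at which the gradient is evaluated, and the output, is a linear combination of LMO answers already received.

The coefficients are arbitrary, and may be adaptive or random.

The definition allows any step sizes, momentum, weight decay and subspace searches. It excludes methods that add LMO answers to gradients, since these use an inner product in addition to the LMO.

Fix a family $\mathcal F$ of finite-dimensional normed spaces of unbounded dimension, such as all matrix spaces with the Schatten-$p$ norm. Consider the worst case of $(f(X)-f(X^*))/(LR^2)$ at the output $X$, over spaces in $\mathcal F$, objectives and $\delta$-LMOs. Let $\mathcal E(N)$ be the infimum of this quantity over LMO-based methods with at most $N$ LMO calls. Our statements about $\mathcal E(N)$ hold for the convex class and for the star-convex class.

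To see which invariant matters, suppose that all later gradients are orthogonal to the answer $D(M)$. Every combination $M'$ of them then satisfies
$$\|M+M'\|_\star\ge\langle M,D(M)\rangle\ge\gamma\|M\|_\star .$$
This is the inequality that defines a basic sequence with basis constant $1/\gamma$.

**Definition 2.2.** A sequence $U_1,\dots,U_n$ is *$\gamma$-basic* if, for all $j\le n$ and $c\in\mathbb R^n$,
$$\gamma\Big\|\sum_{i\le j}c_iU_i\Big\|_\star\le\Big\|\sum_{i\le n}c_iU_i\Big\|_\star .$$
Its *margin* is the distance of its convex hull from $0$. By the minimax theorem, this equals $\max_{\|X\|\le1}\min_i\langle U_i,X\rangle$. Let $m_n(\gamma)$ be the supremum of the margins of $\gamma$-basic sequences of length $n$ in the dual unit balls of $\mathcal F$.

Subsequences, rescalings and sums over consecutive blocks of a $\gamma$-basic sequence are again $\gamma$-basic.

**Proposition 2.3.** For $\gamma\in(0,1)$, the limit
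$$a(\gamma):=\lim_{n\to\infty}\frac{-\ln m_n(\gamma)}{\ln n}$$
exists, lies in $[0,1/2]$, and is nondecreasing in $\gamma$. Moreover, $m_n(\gamma)\ge n^{-a(\gamma)}$ for all $n$. For the $\ell_p$ and Schatten-$p$ families with $1<p<\infty$, the function $a$ is left-continuous.

We call $a(\gamma)$ the *Gurarii–James exponent*, and write $a(\gamma-)$ for its left limit. Power estimates for basic sequences, and the blocking argument behind them, are due to Gurarii and Gurarii (1971) and James (1972). Our contribution is their equivalence with convergence rates.

## 3 The convergence of tree momentum under inexact LMO

No method can query every combination of past gradients, and later gradients need not be orthogonal to earlier answers. Algorithm 1 deals with the first difficulty by querying only combinations of a few block sums at each time scale. It deals with the second by accumulating the violations of orthogonality in its momentum.

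Let $K=n^\ell$, and identify the iterations $0,\dots,K-1$ with the leaves of a complete $n$-ary tree of depth $\ell$. Each node $I$ is then an interval of iterations, and we write $G_I:=\sum_{k\in I}G^k$.

---

**Algorithm 1: Tree momentum with inexact LMO**

**Input:** $L$, $\gamma$, and integers $n>6/\gamma^2$ and $\ell\ge1$.

Set $P=(2n^2+1)^n$, $\eta=\gamma^2/(4L\ell P)$ and $X^0=0$. Give every node $J$ an empty list $\mathcal D_J$.

**For** $k=0,\dots,K-1$:

1. Set $\displaystyle Z^k=-\eta\sum_{J\ni k}\ \sum_{D\in\mathcal D_J}\Big\langle\sum_{j\in J,\ j<k}G^j,\ D\Big\rangle D$.

2. Choose $Y^k$ by one of two options.
   - **Option 1:** $Y^k=\frac{k}{k+2}X^k+\frac{2}{k+2}Z^k$.
   - **Option 2:** $Y^k$ minimizes $f$ on the segment $[X^k,Z^k]$.

3. Set $G^k=(k+1)\nabla f(Y^k)$.

4. For every non-root node $I$ whose last iteration is $k$:
   - Compute $D_I=D(G_I)$. Set $U_I=\gamma G_I/\langle G_I,D_I\rangle$, or $U_I=0$ if $G_I=0$.
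   - Let $I_1,\dots,I_n$ be the children of its parent, with $I=I_j$. If $j<n$, compute $D\big(\sum_{i\le j}c_iU_{I_i}\big)$ for all $c_1,\dots,c_j\in[-1,1]\cap n^{-2}\mathbb Z$. Append these answers to each of $\mathcal D_{I_{j+1}},\dots,\mathcal D_{I_n}$.

5. Set $X^{k+1}=Y^k-\frac1L\langle\nabla f(Y^k),D_{\{k\}}\rangle D_{\{k\}}$.

---

Steps 2 and 5 are the usual coupling in accelerated methods (Allen-Zhu and Orecchia, 2017), and Option 2 is its line-search version (Nesterov et al., 2021). Steps 1 and 4 replace the mirror map.

**Theorem 3.1.** Let Assumption 1.1 hold and let $\mathcal S\in\mathcal F$. Use Option 1 if $f$ is convex, and Option 2 if $f$ is star-convex. Define
$$\gamma'=\gamma-\frac{6}{\gamma n},\qquad B=\sum_{j=1}^n m_j(\gamma')^2 .$$
Algorithm 1 is LMO-based. It uses $K$ gradients and at most $PK$ LMO calls, together with $K$ exact line searches under Option 2. Its output satisfies
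$$f(X^K)-f(X^*)\le\frac{4n^5P\ell}{\gamma^2}\cdot\frac{(2B)^\ell}{K^2}\,LR^2 .$$

**Corollary 3.2.** In the setting of Theorem 3.1, let $N$ be large. Take $n=\lceil\ln\ln N\rceil$, and let $K$ be the largest power of $n$ with $PK\le N$. Then
$$f(X^K)-f(X^*)\le LR^2\,N^{-1-2a(\gamma-)+o(1)},$$
where the $o(1)$ term depends only on $\mathcal F$ and $\delta$.

These parameters depend on neither the norm nor $R$.

## 4 The lower bound and the optimal exponent

Conversely, every basic sequence yields a hard problem together with an admissible oracle.

**Theorem 4.1.** For all $\delta\in(0,1)$, $L,R>0$ and $N\ge1$, there are a space in $\mathcal F$, a convex $L$-smooth $f$ with $\|X^*\|\le R$, and a $\delta$-LMO with the following property. If an LMO-based method makes at most $N$ LMO calls, or at most $N$ gradient calls, then its output $X$ satisfies
$$f(X)-f(X^*)\ge\frac{LR^2\,m_{N+1}(\gamma)^2}{120\,(N+1)\ln(N+2)} .$$

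Combining the two bounds gives the main result.

**Theorem 4.2.** For every family $\mathcal F$ of unbounded dimension and every $\delta\in(0,1)$,
$$N^{-1-2a(\gamma)-o(1)}\le\mathcal E(N)\le N^{-1-2a(\gamma-)+o(1)} .$$
Consequently,
$$\mathcal E(N)=N^{-1-2a(\gamma)+o(1)}$$
for all but countably many $\delta$. For the $\ell_p$ and Schatten-$p$ families with $1<p<\infty$, this holds for every $\delta\in(0,1)$.

For convex objectives, the same conclusion holds if $N$ bounds both kinds of calls.

We call $\mathcal F$ *superreflexive* if every ultraproduct of its members is reflexive. For the finite-dimensional subspaces of one Banach space, this is the usual notion, which amounts to having an equivalent uniformly convex norm (Enflo, 1972).

**Corollary 4.3.** Let $\mathcal F$ have unbounded dimension.

1. If $\mathcal F$ is superreflexive, then for every $\delta\in(0,1)$ there is a $c>0$ such that $\mathcal E(N)=\mathcal O(N^{-1-c})$.
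2. Otherwise, $\mathcal E(N)\ge 1/(120(N+1)\ln(N+2))$ for every $\delta\in(0,1)$ and every $N\ge1$.

The Schatten-$p$ families with $1<p<\infty$ belong to the first case. The spectral and nuclear norms belong to the second.

## 5 The exponent for $\ell_p$ and Schatten-$p$ norms

Let $2\le p<\infty$, $q=p/(p-1)$ and $\omega=\pi/p$. Define
$$H_2=\begin{pmatrix}\cot\omega&\csc\omega\\-\csc\omega&-\cot\omega\end{pmatrix},\qquad \psi(\mu)=\|\mu\,\mathrm{Id}+H_2\|_{\ell_q^2\to\ell_q^2},$$
and set $c_p=(\psi(\cot\omega)-\psi(0))\tan\omega$ for $p>2$.

**Theorem 5.1.**

1. Consider the $\ell_p$ family, or the Schatten-$p$ family with $p$ a power of two. If $\gamma\le2^{-1/p}$, then
$$1\le\frac{\tan(\pi a(\gamma))}{\gamma\tan\frac{\pi}{2p}}\le\min\Big\{2^{1/p},\ \frac1{\sqrt{1-\gamma^2}}\Big\}.$$

2. Consider the $\ell_p$ family with $p>2$. Then $c_p>0$, and $c_p\to1$ as $p\to\infty$. If $\gamma<c_p$, then
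$$\cot(\pi a(\gamma))=\min_{\mu\in\mathbb R}\Big\{\frac{\psi(\mu)}{\gamma}-\mu\Big\}.$$

Since $\gamma\le e^{-2\delta}$, part 1 applies whenever $\delta\ge1/(2p)$. Its bounds meet in two limits.

- In the degenerate limit $\delta\to1$, the gain over the exponent $1$ is asymptotic to $\frac{2\gamma}{\pi}\tan\frac\pi{2p}$.
- For large $p$, the gain is $\frac\gamma p(1+\mathcal O(1/p))$.

An exact mirror map gains $2/p$. Thus, for large $p$, an error as small as $\delta=1/(2p)$ already costs about half of the acceleration.

# Appendix

## A Proof of Proposition 2.3

Clearly $m_1=1$, and $m_n(\gamma)$ is nonincreasing in both $n$ and $\gamma$. By Dvoretzky's theorem, the dual spaces contain almost isometric copies of $\ell_2^n$. The images of orthonormal bases give $m_n(\gamma)\ge n^{-1/2}$ for $\gamma<1$.

Next we show that $m_{nn'}\le m_nm_{n'}$. Take a $\gamma$-basic sequence of length $nn'$ in a dual unit ball, with margin $\epsilon$, and cut it into $n'$ consecutive blocks of length $n$. The $j$-th block has a convex combination $V_j$ with $\|V_j\|_\star\le m_n$. The vectors $V_j/m_n$ are $\gamma$-basic, lie in the unit ball, and have margin at least $\epsilon/m_n$. Hence $\epsilon\le m_nm_{n'}$.

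It follows that $m_N\le m_n^{\lfloor\log_nN\rfloor}$ for $n\ge2$. Therefore the limit exists, and
$$a(\gamma)=\sup_{n\ge2}\frac{-\ln m_n(\gamma)}{\ln n}. \tag{2}$$
This proves everything except left-continuity.

For the $\ell_p$ and Schatten-$p$ families, let $q$ be the dual exponent and fix $n$. Let $(U_i)$ be $\gamma''$-basic in the dual unit ball, with $\gamma''<\gamma$. Put $\tilde U_i=U_i\oplus te_i$, using new coordinates or new diagonal entries. Since $\|\sum_i c_iU_i\|_\star\le n\|c\|_q$, the sequence $(\tilde U_i)$ is $\gamma$-basic as soon as
$$\big((\gamma'')^{-q}-\gamma^{-q}\big)n^q\le(\gamma^{-q}-1)t^q .$$
Thus $m_n(\gamma)\ge m_n(\gamma'')/(1+t)$, and we may let $t\to0$ as $\gamma''\uparrow\gamma$. So each $m_n$ is left-continuous. By (2) and monotonicity, so is $a$. ∎

## B Proofs for Algorithm 1

### B.1 A technical lemma

For a node $J$, let $e_J:=\sum_{D\in\mathcal D_J}\langle G_J,D\rangle^2$.

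**Lemma B.1.** Every internal node $I$ with children $I_1,\dots,I_n$ satisfies
$$\|G_I\|_\star^2\le2B\sum_{i=1}^n\|G_{I_i}\|_\star^2+2n^5\sum_{i=1}^ne_{I_i}.$$

*Proof.* Call $i$ *good* if $G_{I_i}\ne0$ and $|\langle G_{I_i},D\rangle|\le n^{-2}\|G_{I_i}\|_\star$ for all $D\in\mathcal D_{I_i}$. Every other index satisfies $\|G_{I_i}\|_\star^2\le n^4e_{I_i}$. Hence
$$\Big\|\sum_{i\text{ not good}}G_{I_i}\Big\|_\star^2\le n^5\sum_ie_{I_i}. \tag{3}$$

We claim that the vectors $U_i:=U_{I_i}$ with $i$ good form a $\gamma'$-basic sequence. Assumption 1.1 gives $\gamma\le\|U_i\|_\star\le1$ for these indices. Take coefficients $c$ supported on the good indices, normalized so that $\max_i|c_i|=1$. Put
$$S_j=\sum_{i\le j}c_iU_i,\qquad \rho=\max_j\|S_j\|_\star .$$
Some increment $S_i-S_{i-1}$ has norm at least $\gamma$, so $\rho\ge\gamma/2$.

Fix $j<n$. Rounding $c_1,\dots,c_j$ to the grid gives a vector $\tilde S_j$ that the algorithm queried, with $\|\tilde S_j-S_j\|_\star\le1/n$. Its answer $D$ belongs to $\mathcal D_{I_i}$ for every $i>j$. By goodness, $|\langle S_n-S_j,D\rangle|\le1/n$. Therefore
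$$\|S_n\|_\star\ge\langle S_n,D\rangle\ge\langle\tilde S_j,D\rangle-\frac2n\ge\gamma\|S_j\|_\star-\frac3n .$$
The resulting inequality is trivial for $j=n$. Maximizing over $j$ and using $\rho\ge\gamma/2$, we get $\|S_n\|_\star\ge\gamma\rho-3/n\ge\gamma'\rho$. This proves the claim.

Now let $\|X\|\le1$, and put $\theta_i=\langle G_{I_i},X\rangle/\|G_{I_i}\|_\star$ for good $i$. The indices of the $j$ largest values $\theta_i$, taken in their original order, define a $\gamma'$-basic subsequence. So the $j$-th largest value is at most $m_j(\gamma')$. By the Cauchy–Schwarz inequality,
$$\sum_{i\text{ good}}\langle G_{I_i},X\rangle\le\sqrt B\,\Big(\sum_i\|G_{I_i}\|_\star^2\Big)^{1/2}.$$
Take the supremum over $X$, and combine with (3) using $(x+y)^2\le2x^2+2y^2$. ∎

### B.2 Proof of Theorem 3.1

The algorithm is LMO-based by inspection. The children of one internal node cause at most $n+\sum_{j=1}^{n-1}(2n^2+1)^j\le P$ LMO calls. There are fewer than $K$ internal nodes, which gives the stated number of calls. The same count shows that $|\mathcal D_J|\le P$.

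Let $A_k=k(k+1)/2$ and $\Delta_k=f(X^k)-f(X^*)$. Under both options,
$$A_k\big(f(Y^k)-f(X^k)\big)\le\langle G^k,Z^k-Y^k\rangle. \tag{4}$$
For Option 1, this follows from convexity and the identity $A_k(Y^k-X^k)=(k+1)(Z^k-Y^k)$. For Option 2, the optimality of $Y^k$ makes the left side nonpositive and the right side nonnegative.

Smoothness and Assumption 1.1 give
$$f(X^{k+1})\le f(Y^k)-\frac{\gamma^2}{2L}\|\nabla f(Y^k)\|_\star^2 .$$
Multiply this by $A_{k+1}$. Add (4), and add $k+1$ times inequality (1) at $Y^k$. Since $A_{k+1}=A_k+k+1\ge(k+1)^2/2$, we obtain
$$A_{k+1}\Delta_{k+1}-A_k\Delta_k\le\langle G^k,Z^k-X^*\rangle-\frac{\gamma^2}{4L}\|G^k\|_\star^2. \tag{5}$$

Define
$$W=\sum_k\|G^k\|_\star^2,\qquad E=\sum_Je_J,\qquad G=\sum_kG^k .$$
Fix a node $J$ and a direction $D\in\mathcal D_J$, and put $t_k=\langle G^k,D\rangle$. Then
$$2\sum_{k\in J}t_k\sum_{j\in J,\ j<k}t_j=\langle G_J,D\rangle^2-\sum_{k\in J}t_k^2 .$$
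Each $k$ belongs to $\ell$ non-root nodes, the list of the root is empty, and $|t_k|\le\|G^k\|_\star$. Summing over $J$ and $D$ therefore gives
$$\sum_k\langle G^k,Z^k\rangle\le-\frac\eta2E+\frac{\eta\ell P}{2}W .$$
Now sum (5) over $k$. Since $\eta\ell P=\gamma^2/(4L)$ and $\ell P\ge1$,
$$A_K\Delta_K\le R\|G\|_\star-\frac\eta2(W+E). \tag{6}$$

Apply Lemma B.1 at every internal node, one level at a time. Since $B\ge1$,
$$\|G\|_\star^2\le(2B)^\ell W+2n^5(2B)^{\ell-1}E\le n^5(2B)^\ell(W+E).$$
Substituting into (6) and maximizing over the value of $\|G\|_\star$ yields
$$A_K\Delta_K\le\frac{n^5(2B)^\ell R^2}{2\eta}.$$
The theorem follows from $A_K\ge K^2/2$. ∎

### B.3 Proof of Corollary 3.2

The chosen parameters satisfy $n^5P\ell=N^{o(1)}$ and $N/(nP)\le K\le N$. Fix $\gamma''<\gamma$. For large $N$ we have $\gamma'\ge\gamma''$. Since $m_j(\gamma'')=j^{-a(\gamma'')+o(1)}$ and $a(\gamma'')\le1/2$,
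$$2B\le n^{1-2a(\gamma'')+o(1)},\qquad\text{and so}\qquad(2B)^\ell\le K^{1-2a(\gamma'')+o(1)} .$$
Apply Theorem 3.1, and then let $\gamma''\uparrow\gamma$. ∎

## C Proofs for the lower bound and the optimal exponent

### C.1 Proof of Theorem 4.1

The objective is a locally smoothed maximum, in the manner of Guzmán and Nemirovski (2015). The basic sequence supplies both its linear pieces and the oracle.

**The objective.** Put $n=N+1$, $\epsilon=Rm_n(\gamma)/2$ and $\tau=\epsilon/(2n)$. Choose a space in $\mathcal F$, a $\gamma$-basic sequence $U_1,\dots,U_n$ in its dual unit ball, and a point $X^*$ with $\|X^*\|\le R$ and $\langle U_i,X^*\rangle\ge\epsilon$ for all $i$. Define the scores
$$s_0(X)=-\epsilon,\qquad s_i(X)=-\langle U_i,X\rangle-i\tau\quad(1\le i\le n).$$
With $\kappa=1+1/\ln(n+1)\in(1,2]$, let
$$F(X)=\max_\lambda\Big\{\sum_{i=0}^n\lambda_is_i(X)-\frac\tau2\|\lambda\|_\kappa^2\Big\},$$
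where $\lambda$ ranges over the probability simplex.

The function $\frac12\|\cdot\|_\kappa^2$ is $(\kappa-1)$-strongly convex in $\ell_\kappa$, and $\|\cdot\|_\kappa\ge e^{-1}\|\cdot\|_1$ on $\mathbb R^{n+1}$. Hence $F$ is convex and $e^2\ln(n+1)/\tau$-smooth. Its gradient is $-\sum_{i\ge1}\lambda_iU_i$, where $\lambda$ is the maximizer. We take the $L$-smooth function
$$f=\frac{L\tau}{e^2\ln(n+1)}F .$$

On the simplex, the partial derivatives of $\frac12\|\lambda\|_\kappa^2$ lie in $[0,1]$, and the $i$-th one is positive when $\lambda_i>0$. The optimality conditions therefore imply
$$s_i(X)\le\max_js_j(X)-\tau\quad\Longrightarrow\quad\lambda_i=0. \tag{7}$$
At $X^*$ this forces $\lambda_0=1$. So $\nabla F(X^*)=0$, the point $X^*$ is a minimizer, and $F(X^*)=-\epsilon-\tau/2$.

Define
$$\mathcal U_j=\operatorname{span}(U_1,\dots,U_j),\qquad \mathcal V_j=\{X:\langle U_i,X\rangle=0\text{ for all }i>j\}.$$
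If $X\in\mathcal V_j$ with $j<n$, then $s_i(X)\le s_{j+1}(X)-\tau$ for all $i>j+1$. By (7), $\nabla f(X)\in\mathcal U_{j+1}$.

**The oracle.** Let $M\in\mathcal U_j\setminus\mathcal U_{j-1}$. Since the sequence is $\gamma$-basic, the distance from $M$ to $\operatorname{span}(U_{j+1},\dots,U_n)$ is at least $\gamma\|M\|_\star$. The Hahn–Banach theorem gives a $D\in\mathcal V_j$ with $\|D\|\le1$ and $\langle M,D\rangle\ge\gamma\|M\|_\star$. The oracle returns $\hat D=-(1+\delta)D$. It returns $0$ for $M=0$, and an exact answer for $M\notin\mathcal U_n$. Assumption 1.1 holds.

**The bound.** Gradient calls map $\mathcal V_j$ into $\mathcal U_{j+1}$, and LMO calls map $\mathcal U_j$ into $\mathcal V_j$. The method starts at $0\in\mathcal V_0$, so each increase of the index requires a new call of each kind. The output $X$ therefore lies in $\mathcal V_{n-1}$. Choosing $\lambda_n=1$ shows that $F(X)\ge-n\tau-\tau/2$, and hence $F(X)-F(X^*)\ge\epsilon/2$. Thus
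$$f(X)-f(X^*)\ge\frac{LR^2m_n(\gamma)^2}{16e^2\,n\ln(n+1)} .$$
Since $16e^2<120$, the theorem follows. ∎

### C.2 Proof of Theorem 4.2

The upper bound is Corollary 3.2. The lower bound follows from Theorem 4.1 and $m_n(\gamma)\ge n^{-a(\gamma)}$. The monotone function $a$ has at most countably many discontinuities. For the $\ell_p$ and Schatten-$p$ families it is left-continuous by Proposition 2.3. ∎

### C.3 Proof of Corollary 4.3

An ultraproduct of dual spaces embeds isometrically in the dual of the ultraproduct. Since our spaces are finite-dimensional, this applies in both directions. Hence $\mathcal F$ is superreflexive exactly when every ultraproduct of its duals is reflexive.

**Part 1.** Suppose that $a(\gamma'')=0$ for some $\gamma''\in(0,1)$. By (2), $m_n(\gamma'')=1$ for all $n$. Choose a sequence of margin at least $1/2$ for each $n$, and pass to an ultraproduct. This gives an infinite bounded basic sequence whose convex hull has distance at least $1/2$ from $0$.

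In a reflexive space, this sequence has a weak cluster point, which lies in its closed convex hull. Every coordinate functional vanishes at that point, so the point is $0$. This is a contradiction. Hence $a(\gamma-)>0$, and Theorem 4.2 applies.

**Part 2.** We use the following theorem of Brunel and Sucheston (1975, 1976). For every nonreflexive Banach space $\mathcal Y$ there is a space with a basis $(e_i)$ that is finitely representable in $\mathcal Y$ and has these properties:

- The norm of $\sum_i c_ie_i$ is unchanged by an increasing relabeling of the indices.
- Merging two adjacent coefficients into their sum does not increase the norm.
- The merge preserves the norm if the product of the two coefficients is nonnegative.

Apply this to a nonreflexive ultraproduct of the duals, and put
$$U_i=\frac{e_i-e_{n+1}}{\|e_1-e_2\|},\qquad i=1,\dots,n .$$
Every convex combination of these vectors has norm $1$. Merging the coefficients in positions $j+1,\dots,n+1$ turns $\sum_{i\le n}c_iU_i$ into $\sum_{i\le j}c_iU_i$. So the sequence is $1$-basic.

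Its span embeds almost isometrically in duals of members of $\mathcal F$. Therefore $m_n(\gamma)=1$ for all $\gamma<1$, and Theorem 4.1 applies. ∎

## D Proof of Theorem 5.1

Let $H$ be the Hilbert transform on $\mathbb R$, with symbol $-i\operatorname{sgn}\xi$. For $0<r<1$, define
$$k_+^r(t)=\frac{t^{r-1}}{\Gamma(r)}\mathbf 1_{t>0},\qquad k_-^r(t)=k_+^r(-t).$$
Their Fourier transforms are $(\pm i\xi)^{-r}$. Also put
$$h(\theta)=(\sin\theta,\ \sin(\omega-\theta)).$$
A direct calculation gives $h'=H_2h$, and so
$$h(\theta-\sigma)=(\cos\sigma\,\mathrm{Id}-\sin\sigma\,H_2)\,h(\theta). \tag{8}$$

We use two known facts.

**(F1)** Hollenbeck et al. (2003) proved that the norm of $\cos\sigma\,\mathrm{Id}+\sin\sigma\,H$ on real $L^q(\mathbb R)$ is $\max_\theta\|h(\theta+\sigma)\|_q/\|h(\theta)\|_q$. By (8), this says that $\|\mu\,\mathrm{Id}+H\|=\psi(\mu)$. The case $\psi(0)=\cot\frac\pi{2p}$ is due to Pichorides (1972). By Fubini's theorem, the same bounds hold for $\ell_q$-valued functions.

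**(F2)** If $p$ is a power of two, then $\|H\|\le\cot\frac\pi{2p}$ on $L^q$ functions with values in the Schatten-$q$ class. This is a classical doubling argument (see Gohberg and Krein, 1970), which we recall. Cotlar's identity, applied entrywise, reads
$$(HF)^\top HF=F^\top F+H\big(F^\top HF+(HF)^\top F\big).$$
Let $C_p$ be the norm of $H$ on Schatten-$p$-valued $L^p$. Hölder's inequality gives $C_{2p}\le C_p+\sqrt{1+C_p^2}$. Now use $C_2=1$, the identity $\cot\frac x2=\cot x+\csc x$, and duality.

### D.1 Two technical lemmas

**Lemma D.1.** Let $\mu\ge0$ and $0<\sigma<\omega$. Suppose that $\|\mu\,\mathrm{Id}+H\|\le C$ on $L^q$ functions with values in each dual space of $\mathcal F$. If $C<\gamma(\mu+\cot\sigma)$, then $a(\gamma)\ge\sigma/\pi$.

*Proof.* Let $U_1,\dots,U_n$ be $\gamma$-basic in a dual unit ball, with margin $\epsilon$. Set $U(t)=U_i$ on $[i-1,i)$, and $U(t)=0$ outside $[0,n)$. Put $r=\sigma/\pi$ and $M_\pm=k_\pm^r*U$. Since $r<1/p\le1/2$, both functions lie in $L^q\cap L^2$.

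Comparing symbols gives $M_-=(\cos\sigma\,\mathrm{Id}-\sin\sigma\,H)M_+$. With $\lambda=1/(\mu\sin\sigma+\cos\sigma)$, it follows that
$$M_+-\lambda M_-=\frac{(\mu\,\mathrm{Id}+H)M_+}{\mu+\cot\sigma}.$$

For $t\in[i-1,i)$, the vector $M_+(t)$ involves only $U_1,\dots,U_i$. The vector $M_-(t)$ involves only $U_i,\dots,U_n$, and its coefficient of $U_i$ is at most $1/\Gamma(1+r)<2$. Hence
$$\gamma\|M_+(t)\|_\star\le\|M_+(t)-\lambda M_-(t)\|_\star+2\lambda\mathbf 1_{[0,n)}(t).$$
This also holds outside $[0,n)$, where one of $M_\pm$ vanishes. Taking $L^q$ norms,
$$\Big(\gamma-\frac{C}{\mu+\cot\sigma}\Big)\|M_+\|_{L^q}\le2\lambda n^{1/q}.$$
On the other hand, the margin gives $\|M_+(t)\|_\star\ge\epsilon t^r/\Gamma(1+r)$ on $[0,n]$. Therefore $\epsilon=\mathcal O(n^{-r})$, uniformly over $\mathcal F$. ∎

The next construction is an $L^q$ analogue of the conditional basis of Babenko (1948).

**Lemma D.2.** Let $0<\sigma<\omega$ and $\sigma\le\theta\le\omega$. Let $\Pi$ be the projection of $\mathbb R^2$ onto the line through $h(\theta)$, along $h(\theta-\sigma)$. If $\|\Pi\|_{\ell_q^2\to\ell_q^2}\le1/\gamma$, then $a(\gamma)\le\sigma/\pi$ for the $\ell_p$ and Schatten-$p$ families.

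*Proof.* Put $r=\sigma/\pi$ and $s=1/p-r\in(0,1/2)$. Identify $x\in\mathbb R^2$ with the function $(x_1k_-^{1/p}+x_2k_+^{1/p})/\sin\omega$, which is homogeneous of degree $-1/q$.

*Step 1: the kernel.* Comparing Fourier transforms gives
$$k_-^s*k_-^r=h(\omega),\quad k_-^s*k_+^r=h(\omega-\sigma),\quad k_+^s*k_-^r=h(\sigma),\quad k_+^s*k_+^r=h(0).$$
The vector $h(\theta)$ is a nonnegative combination of $h(\omega)$ and $h(\sigma)$. Let $b$ be the same combination of $k_-^s$ and $k_+^s$. By (8),
$$b*k_-^r=h(\theta),\qquad b*k_+^r=h(\theta-\sigma). \tag{9}$$

The Fourier transform $\hat b$ is a positive multiple of $|\xi|^{-s}e^{i\varphi\operatorname{sgn}\xi}$, with $|\varphi|\le\pi s/2$. So $1/\hat b$ is a nonnegative combination of $(\pm i\xi)^s$, the symbols of the two Marchaud derivatives. It is therefore the symbol of an operator
$$\mathcal LM(x)=\int\big(M(x)-M(y)\big)\,\nu(x-y)\,dy,$$
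where $\nu\ge0$ is homogeneous of degree $-1-s$.

*Step 2: the partial sum operator.* Let $\chi=\mathbf 1_{(-\infty,0)}$, and define
$$\mathcal CM(x)=\int\big(\chi(y)-\chi(x)\big)\nu(x-y)M(y)\,dy,\qquad \mathcal PM=\chi M+b*\mathcal CM .$$
Take $g\in C_c^\infty$ and $M=b*g$. Both $M$ and $\chi M$ lie in $L^2$ and have $L^2$ modulus of continuity $\mathcal O(|t|^{1/2})$. Since $s<1/2$, the integrals defining $\mathcal LM$ and $\mathcal L(\chi M)$ converge in $L^2$, and
$$\chi g=\chi\mathcal LM=\mathcal L(\chi M)+\mathcal CM .$$
Convolving with $b$ gives
$$\mathcal P(b*g)=b*(\chi g). \tag{10}$$

For $g=|t|^{r-1}$, all integrals in (10) converge absolutely at every $x\ne0$. Indeed, convolution with $b$ maps $|t|^{r-1}$ to $\mathcal O(|t|^{-1/q})$, and the absolute kernel of $\mathcal C$ maps $|t|^{-1/q}$ to $\mathcal O(|t|^{r-1})$. By dominated convergence, (10) extends to compactly supported step functions and to $g=k_\pm^r$. By (9), $\mathcal P$ acts on our copy of $\mathbb R^2$ as $\Pi$.

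*Step 3: its norm.* The operator $\mathcal P$ commutes with dilations. It maps nonnegative functions supported on $(-\infty,0)$ to nonnegative functions, and nonnegative functions supported on $(0,\infty)$ to nonpositive ones.

Split $\mathcal P$ into four blocks according to the two half-lines. After conjugation by $|t|^{1/q}$, block $(i,j)$ is a convolution on the multiplicative group with a measure of constant sign and total variation $|\Pi_{ij}|$. By Young's inequality, its $L^q$ norm is at most $|\Pi_{ij}|$. The sign of $\Pi_{ij}$ depends only on $j$, so
$$\|\mathcal P\|_{L^q\to L^q}\le\|\Pi\|_{\ell_q^2\to\ell_q^2}\le1/\gamma .$$

*Step 4: the sequence.* By (10) and translation invariance, the functions $U_i=b*\mathbf 1_{[i-1,i)}$, $i=1,\dots,n$, are $\gamma$-basic in $L^q$. Their common norm is finite because $(1-s)q>1$.

Pair them with $(3n)^{-1/p}\mathbf 1_{[-n,2n]}$, a unit vector of $L^p$. Since $b\ge0$, their margin is at least $cn^{s-1/p}=cn^{-r}$, with $c>0$ independent of $n$. Their span embeds almost isometrically in some $\ell_q^d$, and hence in the diagonal matrices. Thus $a(\gamma'')\le r$ for every $\gamma''<\gamma$. Left-continuity completes the proof. ∎

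### D.2 Proof of part 1

Apply Lemma D.1 with $\mu=0$ and $C=\cot(\omega/2)$, using (F1) or (F2). It gives $\tan(\pi a(\gamma))\ge\gamma\tan(\omega/2)$.

For the upper bound, put
$$u=\gamma\min\{2^{1/p},(1-\gamma^2)^{-1/2}\}\le1 .$$
Define $\sigma\in(0,\omega/2]$ by $\tan\sigma=u\tan(\omega/2)$, and let $\theta=\omega/2+\sigma$. Then $h(\theta)$ is proportional to $(1+u,1-u)$, and $h(\theta-\sigma)$ is proportional to $(1,1)$. Hence $\Pi x=\frac{x_1-x_2}{2u}(1+u,1-u)$, and
$$\|\Pi\|=\frac1u\Big(\frac{(1+u)^q+(1-u)^q}{2}\Big)^{1/q}\le\frac{\min\{2^{1/p},\sqrt{1+u^2}\}}{u}\le\frac1\gamma .$$
Lemma D.2 gives $\pi a(\gamma)\le\sigma$. ∎

### D.3 Proof of part 2

The function $\psi$ is convex. It is also even, because swapping the two coordinates changes $H_2$ into $-H_2$.

The matrix $\mu\,\mathrm{Id}+H_2$ maps $(1,1)$ to $(\mu+\psi(0),\mu-\psi(0))$. By strict convexity of $|\cdot|^q$, we get $\psi(\mu)>\psi(0)$ for $\mu\ne0$, and so $c_p>0$. Testing on $(1,0)$ and using the triangle inequality, we also get
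$$\|(2,\sec\omega)\|_q-1-\sec\omega\le c_p\le1 .$$
The left side tends to $1$ as $p\to\infty$.

Let $\gamma<c_p$, and let $\mu$ minimize $\psi(\mu)-\gamma\mu$. Evenness gives $\mu\ge0$. The value at $\cot\omega$ exceeds the value at $0$, so convexity gives $\mu<\cot\omega$. The eigenvalues of $H_2$ are $\pm i$, so $\psi(\mu)\ge\sqrt{1+\mu^2}$. We may therefore define $\sigma\in(0,\pi/2)$ by
$$\cot\sigma=\frac{\psi(\mu)}\gamma-\mu .$$
It remains to show that $\pi a(\gamma)=\sigma$.

The matrix $T=\mu\,\mathrm{Id}+H_2$ has a positive first row and a negative second row. Up to sign, its norm is attained only at vectors of the form $v=(t^{1/q},(1-t)^{1/q})$. The function $t\mapsto\|Tv\|_q^q$ is strictly concave and has infinite slope at both endpoints. So the maximizer $v$ is unique up to sign, and we take it with positive entries.

Let $w$ be the unit vector of $\ell_p^2$ with $\langle w,Tv\rangle=\psi(\mu)$. Then $w_1>0>w_2$. By Danskin's theorem and the optimality of $\mu$,
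$$\langle w,v\rangle=\psi'(\mu)=\gamma .$$
Consequently,
$$\langle w,(\cot\sigma\,\mathrm{Id}-H_2)v\rangle=\gamma(\cot\sigma+\mu)-\psi(\mu)=0 .$$

Write $v$ as a positive multiple of $h(\theta)$, with $0<\theta<\omega$. By (8), $w$ is orthogonal to $h(\theta-\sigma)$. The second entry of $h(\theta-\sigma)$ is positive, and the signs of $w$ force the first entry to be positive too. Thus $\sigma<\theta<\omega$.

The projection in Lemma D.2 is then $\Pi=vw^\top/\gamma$, whose norm is $1/\gamma$. So $\pi a(\gamma)\le\sigma$. Conversely, every $\sigma'\in(0,\sigma)$ satisfies $\psi(\mu)<\gamma(\mu+\cot\sigma')$. By (F1) and Lemma D.1, $\pi a(\gamma)\ge\sigma'$. Hence $\pi a(\gamma)=\sigma$. ∎
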